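# A Sharp Overlap Threshold for Outcome Regression using Norm-Bounded Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome regression does not divide by an estimated propensity score, so it is often preferred when overlap is weak. Chen, Liu, Ma and Zhang (2024) obtain root-$n$ normality of a neural network version when the inverse propensity score has two moments, under an additional high-level approximation condition. We determine how many moments are needed without that condition. We study least squares over ReLU networks with one hidden layer, total output weight at most $n^{o(1)}$, and width at least $n^\theta$ with $\theta>d/(2d+3)$, where the number $d$ of confounders is fixed. Outcomes are bounded, the regression function has variation norm below the weight bound, and the log propensity score is smooth. The threshold is $1+2d/3$ moments. Above it, the estimator is efficient. Below it, there is a fixed distribution under which the estimator misses the root-$n$ rate by a power of $n$, and we find the exact worst-case exponent. Two moments are therefore insufficient as soon as $d\ge2$. The results extend to all integer powers of the ReLU.

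## 1 Introduction

Under unconfoundedness, the mean of a potential outcome can be estimated by fitting a regression to the treated units and averaging its predictions over the whole sample. This Outcome Regression (OR) estimator is attractive when the Propensity Score (PS) $\pi(X)$ can be close to zero. Chen, Liu, Ma and Zhang (2024), henceforth CLMZ, fit the regression by Artificial Neural Networks (ANNs) with one hidden layer and bounded output weights. Their Theorem 4 gives root-$n$ normality with strict overlap replaced by $\mathbb E[\pi(X)^{-2}]<\infty$, a condition that does not involve the dimension. Partly for this reason, they recommend the ANN-OR estimator for average effects.

The efficiency bound is already finite when $\mathbb E[1/\pi(X)]<\infty$, which suggests that their moment condition might be weakened. However, their theorem also requires that certain perturbations of a network in the direction $1/\pi$ stay very close to the network class (their Assumption 10). The networks have bounded weights and $1/\pi$ is unbounded, so this requirement may itself restrict overlap.

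In this paper, we find the amount of overlap that the estimator needs. Let the activation be $t\mapsto t_+^k$ with $k\ge1$, let the number $d$ of confounders be fixed, and suppose that $\mathbb E[\pi(X)^{-q}]<\infty$ for some $q>1$. Define

$$
q^*=1+\frac{2d}{2k+1},\qquad \kappa(q)=\frac{q}{q+1}\cdot\frac{d+2k+1}{2d+2k+1}. \tag{1.1}
$$

Then $\kappa(q)>1/2$ exactly when $q>q^*$. We assume bounded outcomes and a regression function of finite variation norm. The networks have total output weight at most $n^{o(1)}$ and width at least $n^\theta$ with $\theta>d/(2d+2k+1)$. We prove three results.

1. If $\log\pi$ is smooth, the estimator equals the efficient linear term up to a remainder $O_P(n^{-\kappa(q)+o(1)})+o_P(n^{-1/2})$. In particular, it is efficient when $q>q^*$.
2. If $q<q^*$, the exponent $\kappa(q)$ cannot be improved. The counterexample is a fixed distribution with homoscedastic noise and with any prescribed finite number of derivatives.
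3. Some condition on $\log\pi$ is necessary. For $d\ge2$, root-$n$ consistency can fail when $\pi\asymp x_1^\nu$ and the covariate density is bounded above and below, however small $\nu$ is.

The first result is for networks with an $\ell_1$ bound on the output weights. The two lower bounds hold for that class and also for the coordinatewise bound used by CLMZ.

The threshold arises because noise competes with signal for the output weight. One unit of weight spent on fitting noise lowers the empirical loss by about $\lambda=n^{-(d+2k+1)/(2d+2k+1)}$. A region containing a fraction of the treated units much smaller than $\lambda$ cannot offer a comparable gain, so almost no weight is devoted to it. Under $q$ inverse moments, that region may still contain a fraction $\lambda^{q/(q+1)}=n^{-\kappa(q)}$ of the population. For large $d$, $\lambda$ is only slightly smaller than $n^{-1/2}$, and so $q$ must be large.

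Efficiency of OR with linear sieves is well understood; see Chen, Hong and Tarozzi (2008) and Han and Ding (2026). Those arguments rest on the normal equations of a linear space. For networks, a high-level condition in the manner of Shen (1997) is commonly imposed. Yan, Chen and Yao (2025) discuss this difficulty and address it through overparameterization. Qiu, Luedtke and Carone (2021) prove plug-in efficiency under a different variation constraint when the gradient has bounded variation, which excludes an unbounded $1/\pi$. Gu, Yin, Cai and Fan (2026) debias network estimates of average effects under strict overlap.

On weak overlap, Khan and Tamer (2010) study cases where the efficiency bound is infinite, and Dorn (2025) studies thresholded doubly robust estimators. Hirshberg and Wager (2021) show that balancing over a Donsker class requires only a square-integrable Riesz representer. The closest negative result we know is that of Ma, Pathak and Wainwright (2023), who show that norm-constrained kernel regression can have suboptimal prediction error under covariate shift. A large prediction error need not produce a large error in an average, so a different argument is required here. We know of no earlier matching upper and lower bounds on the overlap needed by a neural network plug-in estimator.

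Section 2 describes the networks, and Section 3 defines the estimator. Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 ANNs and the variation ball

Fix integers $d,k\ge1$. For $x\in[0,1]^d$, put $\bar x=(x,1)$. For a unit vector $a\in\mathbb R^{d+1}$, put $\psi_a(x)=(a^\top\bar x)_+^k$. Let $\mathcal P_k$ denote the polynomials of degree at most $k$, and define

$$
\mathcal G(r,B)=\Big\{g_0+\sum_{j=1}^r c_j\psi_{a_j}:\ g_0\in\mathcal P_k,\ \sum_{j=1}^r|c_j|\le B\Big\}.
$$

Let $\mathcal G^{\square}(r,B)\subset\mathcal G(r,B)$ be the subclass with $|c_j|\le B/r$ for all $j$. For $k=1,2$, this is the class of CLMZ with a constant among the inputs.

Let $\mathcal C(B)$ be the uniform closure of $\bigcup_r\mathcal G(r,B)$. The variation seminorm is $|f|_V=\inf\{B:f\in\mathcal C(B)\}$, so that $\mathcal C(B)=\{f:|f|_V\le B\}$. For $k=1,2$, it is finite on the Barron class with $k+1$ Fourier moments (Klusowski and Barron, 2018). We write

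$$
\alpha=\frac{2k+1}{d},\qquad s=\frac{d+2k+1}{2},\qquad \gamma=\frac{\alpha}{1+\alpha},\qquad \lambda=n^{-(1+\alpha)/(2+\alpha)}.
$$

Note that $n^{-1/2}\lambda^{\gamma/2}=\lambda$ and $\lambda^{q/(q+1)}=n^{-\kappa(q)}$.

We use the embedding of Mao, Siegel and Xu (2024, Theorem 1), together with its consequence for smooth functions on the cube:

$$
|f|_V\le C\|f\|_{H^s(\mathbb R^d)},\qquad |f|_V\le C\|f\|_{C^m([0,1]^d)}\quad\text{for integers } m\ge s. \tag{2.1}
$$

The next lemma removes hidden units without increasing the weight.

**Lemma 1.** *There are $c,C>0$, depending only on $d$ and $k$, such that the following hold for every measure $Q$ on $[0,1]^d$ of mass at most one.*

*(i) If $g\in\mathcal G(r,B)$ and $1\le r'\le cr$, there is a function $\Delta$ with*

$$
g+\Delta\in\mathcal G(r-r',B),\qquad g-\Delta\in\mathcal G(r,B),\qquad \|\Delta\|_{L^2(Q)}^2\le CB^2r'r^{-2-\alpha}.
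$$

*(ii) If $f\in\mathcal C(B)$ and $r\ge1$, there is $f_r\in\mathcal G(r,B)$ with $\|f-f_r\|^2_{L^2(Q)}\le CB^2r^{-1-\alpha}$.*

Part (ii) is known, and the grouping argument in the proof comes from Matoušek (1996) and Siegel (2023). We need the reversible form in part (i) to study a minimizer over a nonconvex class.

## 3 Parameter of interest and the ANN-OR estimator

We observe $n$ independent copies of $(X,D,Y)$, where $X\in[0,1]^d$, $D\in\{0,1\}$ and $Y=Y^*(D)$. Put

$$
\pi(x)=\mathbb P(D=1\mid X=x),\qquad z^*(x)=\mathbb E[Y\mid X=x,D=1],\qquad \beta^*=\mathbb E[Y^*(1)].
$$

Fix a constant $B_0>0$.

**Assumption 1.** $Y^*(1)\perp D\mid X$, $|Y|\le1$, $X$ has a Lebesgue density, $\pi(X)>0$ almost surely, and $|z^*|_V<B_0$.

Write $P_n$ for the sample average and $P$ for its population counterpart. The criterion and the estimator are

$$
L_n(g)=\tfrac12P_n\big[D\{Y-g(X)\}^2\big],\qquad \widehat\beta=P_n\widehat z .
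$$

**Assumption 2.** The fit $\widehat z$ belongs to $\mathcal G_n$, which is $\mathcal G(r,B)$ or $\mathcal G^\square(r,B)$, and

$$
L_n(\widehat z)\le\inf_{g\in\mathcal G_n}L_n(g)+\eta_n,\qquad r\ge n^\theta,\qquad B_0\le B\le\bar B_n .
$$

Here $\theta>1/(2+\alpha)$ is fixed, and $\eta_n=o(1/n)$ and $\bar B_n=n^{o(1)}$ are nonrandom. The quantities $r$, $B$ and $\widehat z$ are measurable functions of the treated data $(D_i,D_iX_i,D_iY_i)_{i\le n}$.

The optimization tolerance is that of CLMZ. Their weight bound is constant in fixed dimension, and all widths in their Assumption 3′ satisfy our condition. We impose no upper limit on the width. Both tuning parameters may be chosen from the treated data within the stated ranges, for example by cross-validation.

## 4 Large sample properties under weak overlap

### 4.1 Efficiency above the threshold

**Assumption 3.** (i) $\mathbb E[\pi(X)^{-q}]<\infty$, where $q>1$. (ii) The function $\pi$ is continuous on $[0,1]^d$. For some integer $m\ge s$ and constant $K$, the function $\log\pi$ is $m$ times continuously differentiable on $\{\pi>0\}$, with

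$$
|\nabla^i\log\pi|\le K(1+|\log\pi|)^K,\qquad 1\le i\le m .
$$

Part (ii) describes overlap that deteriorates in the tails of the covariate distribution. For example, let the raw covariates be $N(0,I)$ among the treated and $N(0,\sigma^2I)$ among the controls, with $\sigma>1$, and map each coordinate to $[0,1]$ by a rescaled arctangent. Then (ii) holds, and $\mathbb E[\pi^{-q}]$ is finite exactly when $q<1/(\sigma^2-1)$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold with $\mathcal G_n=\mathcal G(r,B)$. For every $\epsilon>0$,*

$$
\widehat\beta-\beta^*=P_n\Big[z^*(X)-\beta^*+\frac{D\{Y-z^*(X)\}}{\pi(X)}\Big]+O_P\big(n^{-\kappa(q)+\epsilon}\big)+o_P(n^{-1/2}).
$$

*If $q>q^*$, then $\sqrt n(\widehat\beta-\beta^*)$ is asymptotically normal with mean zero and variance*

$$
\operatorname{Var}\{z^*(X)\}+\mathbb E\big[\operatorname{Var}(Y\mid X,D=1)/\pi(X)\big].
$$

This variance is the efficiency bound of Hahn (1998). The theorem requires no high-level condition on perturbations of the network.

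### 4.2 Failure below the threshold

**Theorem 2.** *Fix an estimator satisfying Assumption 2, with either network class. Let $1<q<q^*$ and $\kappa'>\kappa(q)$, and let $m\ge s$ be an integer. There is a distribution, not depending on $n$, with the following properties.*

*(i) Assumptions 1 and 3 hold with these values of $q$ and $m$.*

*(ii) $\|z^*\|_{C^m}\le1$, and $Y^*(1)-z^*(X)$ is independent of $(X,D)$.*

*(iii) $n^{\kappa'}|\widehat\beta-\beta^*|\to\infty$ in probability, along a set of sample sizes of natural density one.*

Together, Theorems 1 and 2 show that the worst-case rate exponent for the class $\mathcal G(r,B)$ is $\min\{1/2,\kappa(q)\}$. Under the distribution in Theorem 2 with $\kappa'<1/2$, any interval centered at $\widehat\beta$ with length $O_P(n^{-1/2})$ has coverage tending to zero along those sample sizes.

**Remark 1.** With $q=2$, Theorem 2 applies to the ReLU when $d\ge2$ and to the squared ReLU when $d\ge3$. For the ReLU with $d=10$, the threshold is $q^*=23/3$, and two moments give only the exponent $26/69\approx0.377$. No fixed number of moments suffices in all dimensions.

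**Remark 2.** For $q=2$ and large $m$, the example satisfies Assumptions 1, 7, 9 and 11 of CLMZ. Their Assumption 8(i) holds for $r\asymp n^\theta$ with $\theta$ slightly below $1/2$. For constant $B$, their Assumption 8(ii) can also be met, since adding a bump outside the cube makes the Fourier moment of an extension of $z^*$ as large as desired. Hence their Assumption 10 cannot be dropped. We do not claim that their theorem fails when that assumption holds.

**Remark 3.** The root-$n$ rate remains attainable in all our examples, by the balancing argument of Hirshberg and Wager (2021). Choose weights $\widehat w_1,\dots,\widehat w_n$ to minimize

$$
\sup_{|f|_V\le1,\ \|f\|_\infty\le1}|P_n(1-Dw)f|^2+n^{-1}P_nDw^2 .
$$

If $\mathbb E[1/\pi]<\infty$, the entropy bound (B.3) below shows that this objective is $O_P(1/n)$ at $w=1/\pi$. Its two terms bound, up to constants, the squared conditional bias and the conditional variance of $P_nD\widehat wY$ as an estimator of $P_nz^*$. Thus $P_nD\widehat wY-\beta^*=O_P(n^{-1/2})$.

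### 4.3 Propensity scores that vanish polynomially

Another common model of weak overlap has a covariate density bounded away from zero and $\pi\asymp x_1^\nu$. All inverse moments of order $q<1/\nu$ are then finite, but the derivatives of $\log\pi$ grow faster than Assumption 3(ii) allows.

**Theorem 3.** *Fix an estimator satisfying Assumption 2, with either network class. Let $d\ge2$ and $0\le\nu<1$, let $m\ge s$ be an integer, and put*

$$
\widetilde\kappa=\frac{k+1}{2k+1+\nu}\cdot\frac{d+2k+1}{2d+2k+1}<\frac12 .
$$

*For every $\kappa'>\widetilde\kappa$, there is a fixed distribution satisfying Assumption 1 under which conclusion (iii) of Theorem 2 holds. Under this distribution, the density of $X$ is bounded above and below, $\pi(x)\asymp x_1^\nu$, and $|\nabla^i\log\pi(x)|\le Cx_1^{-i}$ for $1\le i\le m$.*

The case $\nu=0$ is included. Thus no overlap condition, not even strict overlap, can replace Assumption 3(ii).

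## 5 Conclusion

For wide, norm-bounded shallow networks and a smooth log PS, the overlap required by the ANN-OR estimator grows linearly with the number of confounders. The threshold is $1+2d/(2k+1)$ inverse moments, whereas balancing attains the root-$n$ rate with one.

We leave three cases open: the boundary $q=q^*$, weight bounds that grow polynomially in $n$, and the analogue of Theorem 1 for the class $\mathcal G^\square$. All our results concern approximate global minimizers in fixed dimension.

# Appendix

Positive constants $c,C$ may change from line to line. We write $A\lesssim A'$ when $A\le\ell_nA'$ for a nonrandom sequence $\ell_n=n^{o(1)}$. This notation absorbs constants, logarithms and powers of $\bar B_n$. We abbreviate "with probability approaching one" by w.p.a.1.

## A Proof of Lemma 1

For unit vectors $a,b$, let $\varrho(a,b)$ be the measure of the symmetric difference of $\{y:a^\top y>0\}$ and $\{y:b^\top y>0\}$. The measure used is the image of $Q$ under $x\mapsto\bar x$ plus the uniform probability on the unit sphere. The second component gives $|a-b|\le C\varrho(a,b)$.

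We use Haussler's packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14). If a set system cuts $O(N^d)$ subsets from any $N$ points, then under any probability measure its $h$-separated subfamilies have $O(h^{-d})$ members. Homogeneous halfspaces in $\mathbb R^{d+1}$ satisfy this hypothesis. For $d=1$, the conclusion also follows directly by going around the circle. Hence the sphere can be partitioned into at most $\max(1,Ch^{-d})$ cells of $\varrho$-diameter at most $h$.

*(i)* At least $r/2$ coefficients of $g$ satisfy $|c_j|\le2B/r$. At least $r/4$ of these have the same sign, say $c_j\ge0$. Put $m_0=\dim\mathcal P_k+2$ and $c=1/(16m_0)$. Choose $h=Cr^{-1/d}$ so that there are at most $r/(8m_0)$ cells. From the selected indices we can form at least $r/(8m_0)\ge2r'$ disjoint groups of size $m_0$, each lying in one cell. Keep $2r'$ of these groups.

Within group $i$, the equations

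$$
\sum_jt_j=0,\qquad \sum_jt_j(a_j^\top\bar x)^k\equiv0
$$

have a nonzero solution. Scale it so that $|t_j|\le c_j$ for all $j$, with equality for some $j$. If some $c_j$ is zero, take $t=0$ instead.

The function $\Delta_i=\sum_jt_j\psi_{a_j}$ vanishes wherever the indicators $1\{a_j^\top\bar x>0\}$ agree. The remaining set has $Q$-measure at most $m_0h$, and on it every $|a_j^\top\bar x|$ is at most $Ch$. Therefore

$$
\|\Delta_i\|_{L^2(Q)}^2\le C(B/r)^2h^{2k+1}\le CB^2r^{-2-\alpha}.
$$

By averaging over random signs, some signed sum $\Delta=\sum_i\pm\Delta_i$ satisfies $\|\Delta\|^2\le\sum_i\|\Delta_i\|^2$. Both $g+\Delta$ and $g-\Delta$ have the same total weight as $g$. Each group has a zero coefficient in at least one of these two networks. After changing the sign of $\Delta$ if necessary, $g+\Delta$ has at least $r'$ zero coefficients.

*(ii)* Start with a network arbitrarily close to $f$. Apply (i) repeatedly, each time removing the largest permitted number of units, until the width is at most $r$. The widths decrease geometrically, so the errors sum to at most $CBr^{-(1+\alpha)/2}$. If $r<1/c$, discard all the units instead. Neither operation changes the polynomial part. ∎

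## B Key lemmas

Put $\varepsilon=Y-z^*(X)$ and $R=\widehat z-z^*$, and define

$$
\langle f,g\rangle_n=P_nDfg,\qquad \|f\|_n^2=\langle f,f\rangle_n,\qquad \|f\|_\pi^2=P\pi f^2,\qquad W(f)=P_nD\varepsilon f .
$$

Then

$$
L_n(g+v)-L_n(g)=\langle g-z^*,v\rangle_n-W(v)+\tfrac12\|v\|_n^2. \tag{B.1}
$$

Let $\mathcal B=\{f:|f|_V\le1,\ \|f\|_\infty\le1\}$.

**Lemma 2.** *Under Assumption 1, w.p.a.1:*

*(a) $\|f\|_\infty\le C(|f|_V+\|f\|_n)$ for all $f$ with $|f|_V<\infty$;*

*(b) $|W(f)|\lesssim n^{-1/2}\|f\|_n^\gamma+1/n$ for all $f\in\mathcal B$;*

*(c) $\|f\|_\pi^2\lesssim\|f\|_n^2+\lambda$ for all $f\in\mathcal B$.*

*Moreover, for any nonrandom function $u(X,D)$ with $|u|\le1$, and any $\delta$ with $\lambda\le\delta^2\le1$,*

$$
\mathbb E\sup\big\{|(P_n-P)uf|:\ f\in\mathcal B,\ P(uf)^2\le\delta^2\big\}\le Cn^{-1/2}\delta^\gamma\log n. \tag{B.2}
$$

*Proof.* The norm $\|\cdot\|_\pi$ is nondegenerate on $\mathcal P_k$. By the law of large numbers, $\|\cdot\|_n$ is therefore equivalent to $\|\cdot\|_\infty$ on $\mathcal P_k$ w.p.a.1. The hidden units of a network of weight $B$ contribute at most $CB$ in the supremum norm. This proves (a) for networks, and taking limits proves it in general.

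Apply Lemma 1(ii) to $f\in\mathcal B$ and discretize the $O(r)$ bounded parameters of the approximating network. Uniformly in $Q$, the covering numbers satisfy

$$
\log N(t,\mathcal B,L^2(Q))\le Ct^{-2/(1+\alpha)}\log(2/t),\qquad 0<t\le1. \tag{B.3}
$$

The uniform entropy integral thus obeys $J(\delta)\le C\delta^\gamma\sqrt{\log(2/\delta)}$. The same bound holds for the classes $\{uf\}$ and $\{Df^2\}$.

Conditionally on $(X_i,D_i)_{i\le n}$, the process $\sqrt nW$ is sub-Gaussian for $\|\cdot\|_n$. Dudley's inequality bounds its expected supremum over $\{f\in\mathcal B:\|f\|_n\le\delta\}$ by $CJ(\delta)$. Markov's inequality and a union bound over the $O(\log n)$ dyadic radii between $n^{-1/(2\gamma)}$ and 1 give (b).

For a class bounded by one with second moments at most $\delta^2$, van der Vaart and Wellner (2011, Theorem 2.1) give

$$
\mathbb E\sup|P_n-P|\le Cn^{-1/2}J(\delta)\{1+J(\delta)/(\delta^2\sqrt n)\}.
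$$

Since $n^{-1/2}\delta^{\gamma-2}\le1$ when $\delta^2\ge\lambda$, this proves (B.2). Applying it to $\{Df^2\}$ on dyadic shells gives, w.p.a.1,

$$
\big|\|f\|_\pi^2-\|f\|_n^2\big|\lesssim n^{-1/2}\|f\|_\pi^\gamma+\lambda .
$$

For $\ell\ge1$, Young's inequality gives

$$
\ell n^{-1/2}x^\gamma\le x^2/4+C\ell^2\lambda, \tag{B.4}
$$

and (c) follows. ∎

Define the best improvement on $z^*$ available at weight $b$:

$$
\Psi(b)=L_n(z^*)-\inf_{g\in\mathcal C(b)}L_n(g).
$$

This function is nondecreasing and concave. Concave value functions were used to analyze constrained least squares by Chatterjee (2014).

**Lemma 3.** *Under Assumptions 1 and 2, there is $c_0>0$, depending only on $d,k,\theta$, such that w.p.a.1*

$$
\Psi(\bar B_n)\lesssim\lambda,\qquad L_n(\widehat z)\le L_n(z^*)-\Psi(B)+\lambda n^{-c_0},\qquad \|R\|_n^2\lesssim\lambda,\qquad \|R\|_\infty\lesssim1 .
$$

*Proof.* Suppose that $g\in\mathcal C(\bar B_n)$ and $L_n(g)\le L_n(z^*)+1$. Then $\|g-z^*\|_n\le C$, so $(g-z^*)/(C\bar B_n)\in\mathcal B$ by Lemma 2(a). Lemma 2(b), (B.1) and (B.4) give

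$$
L_n(g)-L_n(z^*)\ge\tfrac14\|g-z^*\|_n^2-n^{o(1)}\lambda. \tag{B.5}
$$

This proves the first claim.

Let $\theta'$ be the midpoint of $1/(2+\alpha)$ and $\theta$. Put $r'=\lfloor n^{\theta'}\rfloor$ and $B'=(1-r'/r)B$. Splitting each coefficient $c_j$ into $\lceil r|c_j|/B\rceil$ equal parts shows that

$$
\mathcal G(r',B')\subset\mathcal G^\square(r,B)\subset\mathcal G_n .
$$

For large $n$ we have $B'>|z^*|_V$. Since $\Psi(|z^*|_V)\ge0$, concavity gives

$$
\Psi(B)-\Psi(B')\le\frac{B-B'}{B-|z^*|_V}\,\Psi(B)\lesssim\lambda n^{\theta'-\theta}.
$$

Take $f\in\mathcal C(B')$ that attains $\Psi(B')$ to within $1/n$. By (B.5), $\|f-z^*\|_n^2\lesssim\lambda$. Lemma 1(ii) provides $f_{r'}\in\mathcal G(r',B')$ with $\|f_{r'}-f\|_n^2\le\lambda n^{-c}$. By (B.1) and Lemma 2(a,b),

$$
L_n(f_{r'})-L_n(f)\lesssim\lambda n^{-c\gamma/2}+1/n .
$$

Comparing $\widehat z$ with $f_{r'}$ proves the second claim. The last two claims follow from (B.5) and Lemma 2(a). ∎

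The next lemma bounds the score $S(v)=\langle R,v\rangle_n-W(v)$. Put

$$
\Omega(\delta)=\sup\{|S(v)|:\ |v|_V\le1,\ \|v\|_n\le\delta\}.
$$

**Lemma 4.** *Under Assumptions 1 and 2 with $\mathcal G_n=\mathcal G(r,B)$, there is $c>0$ such that, w.p.a.1, for all $0\le\delta\le1$,*

$$
\Omega(\delta)\le n^{o(1)}\lambda+n^{-1/2-c}\delta^\gamma+C\sqrt{\eta_n}\,\delta .
$$

*Proof.* Let $\delta_0=\max(\sqrt\lambda,\|R\|_n)$. Lemmas 2 and 3 give $\Omega(\delta_0)\lesssim\lambda$ and $|S(R)|\lesssim\lambda$. Write $\theta(2+\alpha)=1+c_1$ and put $\epsilon=c_1/(8+4\alpha)$.

Let $\delta_0<\delta\le1$, and let $v$ satisfy $|v|_V\le1$ and $\|v\|_n\le\delta$. With $\tau=\min(1,B_0-|z^*|_V)$, the function $f=z^*+\tau v$ belongs to $\mathcal C(B_0)$. Lemma 1(ii) gives $f_{r'}\in\mathcal G(r',B_0)$ with

$$
\|f_{r'}-f\|_n\le\delta n^{-\epsilon},\qquad r'=\big\lceil C(\delta n^{-\epsilon})^{-2/(1+\alpha)}\big\rceil\le Cn^{2\epsilon+1/(2+\alpha)}=o(n^\theta).
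$$

Apply Lemma 1(i) to remove $r'$ units from $\widehat z$, and put $A=\eta_n+\|\Delta\|_n^2$. Since $\|\Delta\|_n^2\lesssim r'n^{-1-c_1}$, for large $n$ we have

$$
A\le\lambda\le\delta^2,\qquad \sqrt A\,\delta\le\sqrt{\eta_n}\,\delta+n^{-1/2-c_1/4}\delta^\gamma .
$$

The network $\widehat z-\Delta$ is feasible, so $S(\Delta)\le A$. The network $(1-t)(\widehat z+\Delta)+tf_{r'}$ is also feasible for $0<t\le1$. Using (B.1) and $\|f_{r'}-\widehat z\|_n\le3\delta$, we obtain

$$
-\eta_n\le(1-t)S(\Delta)+tS(f_{r'}-\widehat z)+\|\Delta\|_n^2+9t^2\delta^2 .
$$

Taking $t=\sqrt A/\delta$, or letting $t\downarrow0$ if $A=0$, gives $-S(f_{r'}-\widehat z)\le11\sqrt A\,\delta$.

Now $\tau v=(f_{r'}-\widehat z)-(f_{r'}-f)+R$, and $|f_{r'}-f|_V\le2B_0$. The same argument applies to $-v$. Hence

$$
\Omega(\delta)\le C\big\{\Omega(\delta n^{-\epsilon})+|S(R)|+\sqrt{\eta_n}\,\delta+n^{-1/2-c_1/4}\delta^\gamma\big\}.
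$$

After at most $\lceil1/\epsilon\rceil$ iterations, the radius is at most $\delta_0$. The number of iterations does not depend on $n$, so the lemma follows. ∎

## C Proof of Theorem 1

**Step I: decomposing $1/\pi$.** Choose a nonnegative $\chi\in C_c^\infty(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. For $i\ge0$, put

$$
w_i=\chi\big(\log(1/\pi)-i\big)/\pi,
$$

with $w_i=0$ where $\pi=0$. Let $I$ be the least integer with $e^{-(q+1)I}\le\lambda$, and let $w=\sum_{i=0}^Iw_i$. Then $0\le\pi w\le1$ and $w\le e^{I+1}$, and $\pi w=1$ on $\{\pi\ge e^{-I}\}$. Moreover,

$$
\lambda e^I+\mathbb P(\pi<e^{-I})\le Cn^{-\kappa(q)}. \tag{C.1}
$$

By Assumption 3(ii), the chain rule and (2.1), we have $|w_i|_V+\|w_i\|_\infty\lesssim e^i$ uniformly in $i\le I$. By Assumption 3(i),

$$
\mathbb E\|w_i\|_n^2\le\mathbb E\big[\pi^{-1}1\{\pi\le e^{1-i}\}\big]\le Ce^{-(q-1)i}.
$$

Thus $\sum_i\|w_i\|_n=O_P(1)$. Also, w.p.a.1, $\|w_i\|_n^2\lesssim e^{-(q-1)i}$ for all $i\le I$.

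**Step II: the score at $w$.** Rescale each $w_i$, apply Lemma 4, and sum. This gives

$$
|S(w)|\le n^{o(1)}\Big\{\lambda e^I+n^{-1/2-c}\sum_{i=0}^Ie^{i\{1-\gamma(q+1)/2\}}\Big\}+o_P(n^{-1/2}).
$$

The terms of the sum are monotone in $i$, so the sum is at most $(I+1)(1+e^I\lambda^{\gamma/2})$. Using $n^{-1/2}\lambda^{\gamma/2}=\lambda$ and (C.1), we obtain

$$
S(w)=O_P\big(n^{-\kappa(q)+o(1)}\big)+o_P(n^{-1/2}).
$$

**Step III: the expansion.** Since $P_nDwR=S(w)+W(w)$,

$$
\widehat\beta=P_nz^*+W(w)+S(w)+P(1-\pi w)R-(P_n-P)DwR+(P_n-P)R .
$$

Lemmas 2(c) and 3 give $|R|_V+\|R\|_\infty\lesssim1$ and $\|R\|_\pi^2\lesssim\lambda$ w.p.a.1. We treat the remaining terms in turn.

- By (C.1), $|P(1-\pi w)R|\lesssim n^{-\kappa(q)}$.
- By (B.2) with $u=Dw/e^{I+1}$, the term $(P_n-P)DwR$ is $O_P(n^{o(1)}\lambda e^I)=O_P(n^{-\kappa(q)+o(1)})$.
- We have $PR^2\le e^I\|R\|_\pi^2+\|R\|_\infty^2\mathbb P(\pi<e^{-I})\lesssim n^{-\kappa(q)}$. Hence (B.2) with $u=1$ gives $(P_n-P)R=o_P(n^{-1/2})$.
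- The variable $W(w)-W(1/\pi)$ has mean zero and variance at most $Cn^{-1}\mathbb E[\pi^{-1}1\{\pi<e^{-I}\}]=o(1/n)$.

This proves the expansion. If $q>q^*$, then $\kappa(q)>1/2$, and the central limit theorem gives the second claim. ∎

## D Proofs of Theorems 2 and 3

### D.1 The distributions

The two theorems share one construction. Let $f_1,f_0$ be probability densities on $(0,1]$, with the following choices.

| | $f_1(t)$ | $f_0(t)$ | $t_j$ | $\rho$ | $\rho'$ |
|---|---|---|---|---|---|
| Theorem 2 | $\propto e^{-(q+1)/t}$ | $\propto e^{-q/t}$ | $1/j$ | $q+1$ | $q$ |
| Theorem 3 | $\propto t^\nu$ | $1$ | $e^{-j}$ | $2k+1+\nu$ | $k+1$ |

Write $\lambda^{\rho'/\rho}=n^{-\kappa}$. Then $\kappa=\kappa(q)$ in the first case and $\kappa=\widetilde\kappa$ in the second. In both cases $\kappa<1/2$; for Theorem 3, this follows from $2kd>2k+1$. Choose $\epsilon>0$ so small that

$$
(m+1)\epsilon<c_0/2,\qquad \kappa+(2m+6)\epsilon<\min(\kappa',1/2). \tag{D.1}
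$$

Fix an integer $N\ge m+2+k/\epsilon$ and a nonzero $\zeta_0\in C_c^\infty(-1,1)$, and let $\zeta=\zeta_0^{(N)}$. Write $x=(x_1,x')$. Fix $\phi\in C_c^\infty((0,1)^{d-1})$ with integral one, taking $\phi=1$ if $d=1$. For $j\ge j_0$, put

$$
h_j=(t_{j-1}-t_j)e^{-\epsilon j},\qquad \sigma_j=e^{-(m+1)\epsilon j},\qquad \zeta_j(t)=\zeta\big((t-t_j)/h_j\big).
$$

For large $j_0$, the intervals $[t_j-h_j,t_j+h_j]$ are disjoint subsets of $(0,1)$, and $h_j\le(t_{j-1}-t_j)/2$. For a sequence $\xi$ with entries in $[-1,1]$, define

$$
z^*(x)=\sum_{j\ge j_0}t_j^k\sigma_j\zeta_j(x_1),\qquad \omega(x)=\sum_{j\ge j_0}\xi_j\sigma_j\frac{f_0(t_j)}{f_0(x_1)}\zeta_j(x_1)\phi(x').
$$

Let $\mathbb P(D=1)=1/2$. Let $X$ have density $f_1(x_1)$ given $D=1$, and density $f_0(x_1)\{1+\omega(x)\}$ given $D=0$. The latter integrates to one because $\int\zeta_j=0$. Finally, let $Y^*(1)=z^*(X)+\varepsilon$ and $Y^*(0)=\varepsilon$. Here $\varepsilon$ is independent of $(X,D)$ and has mean zero and a smooth density supported in $[-1/2,1/2]$.

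*Conditions of Theorem 2.* On the support of $\zeta_j$, the ratio $f_0(t_j)/f_0(x_1)=e^{q(1/x_1-j)}$ has $i$th derivative $O(j^{2i})$. The $j$th terms of $z^*$ and $\omega$ therefore have $C^m$ norm $O(j^{2m}e^{-\epsilon j})$. By taking $j_0$ large, we make both $C^m$ norms as small as we wish, uniformly in $\xi$. Then $|\omega|\le1/2$, and Assumption 1 follows from (2.1).

The odds satisfy $(1-\pi)/\pi=Ce^{1/x_1}(1+\omega)$. Hence $\pi$ extends continuously by zero to $x_1=0$, and

$$
\mathbb E[\pi^{-q}]=\tfrac12\int f_1\pi^{-q-1}dx<\infty,\qquad |\nabla^i\log\pi|\le Cx_1^{-2i}\le C(1+|\log\pi|)^{2i}.
$$

This is Assumption 3.

*Conditions of Theorem 3.* Taylor's formula with integral remainder gives $|\zeta_j|_V\le C\|\zeta_j^{(k+1)}\|_{L^1}\le Ch_j^{-k}$. Since $m\ge k$, it follows that

$$
|z^*|_V+\|z^*\|_\infty\le C\sum_{j\ge j_0}e^{-\epsilon j}.
$$

Also $|\nabla^i\omega|\le Ce^{-\epsilon j_0}x_1^{-i}$ for $0\le i\le m$. For large $j_0$, Assumption 1 holds and $|\omega|\le1/2$. The stated properties of the density of $X$ and of $\pi=f_1/(f_1+1+\omega)$ follow.

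In both cases, the law of the treated data does not depend on $\xi$. All events in Sections D.2 and D.3 are determined by the treated data.

### D.2 The marginal value of output weight

**Lemma 5.** *For every $\epsilon'>0$, w.p.a.1,*

$$
\Psi(b)-\Psi(b-\mu)\ge\mu\lambda n^{-\epsilon'}\qquad\text{for all }0\le\mu\le b\le\bar B_n .
$$

*Proof.* We may assume that $\epsilon'<1/4$. Divide $[1/2,1]^d$ into $M\asymp n^{(1+2\epsilon')/(2+\alpha)}$ congruent cubes. In cube $i$, place a translated and dilated copy $\varphi_i$ of one smooth bump of height one. The treated density is bounded above and below on these cubes, and $M\le Cn^{3/4}$. Bernstein's inequality therefore gives $\|\varphi_i\|_n^2\asymp1/M$ for all $i$, w.p.a.1.

On this event, and conditionally on the design, the variables $W(\varphi_i)$ are independent. Their variances are of order $1/(nM)$, and their fourth moments are $O((nM)^{-2})$. By Chebyshev's inequality, $Z=\sum_iW(\varphi_i)^2$ is of order $1/n$ w.p.a.1.

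Put $f=cM\sum_iW(\varphi_i)\varphi_i$, with $c$ so small that $\|f\|_n^2\le W(f)=cMZ$. Then

$$
L_n(z^*)-L_n(z^*+f)\ge\tfrac12cMZ\asymp\lambda n^{2\epsilon'/(2+\alpha)}.
$$

The supports are disjoint, so $\|f\|_{H^m}\le CM^{m/d}\|f\|_{L^2}$. Interpolation and (2.1) give

$$
|f|_V\le CM^{s/d}\|f\|_{L^2}\le CM^{(1+\alpha)/2}(M/n)^{1/2}\le Cn^{\epsilon'}.
$$

Thus $z^*+f\in\mathcal C(b')$ with $b'=Cn^{\epsilon'}>\bar B_n$. Since $\Psi(\bar B_n)\lesssim\lambda$, for large $n$ we have

$$
\frac{\Psi(b')-\Psi(\bar B_n)}{b'-\bar B_n}\ge\lambda n^{-\epsilon'}.
$$

By concavity, every chord of $\Psi$ within $[0,\bar B_n]$ has at least this slope. ∎

From now on, let $j=j_n$ be the least integer with $e^{-\rho j}\le\lambda n^{-\epsilon}$. Since $\rho\ge2$, we have $c\log n\le j\le\log n$ for large $n$. In both constructions,

$$
t_{j-1}^{2k}\,\mathbb P(D=1,\ X_1<t_{j-1})\le Ce^{-\rho j}\le C\lambda n^{-\epsilon}, \tag{D.2}
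$$

where $X_1$ denotes the first coordinate of $X$.

Call a unit $\psi_a$ a *tail unit* if $a^\top\bar x$ has no zero in $\{x\in[0,1]^d:x_1\ge t_{j-1}\}$. On that convex set, a tail unit equals a polynomial $p_a$, which is either $0$ or $(a^\top\bar x)^k$. Where $\psi_a(x)\ne p_a(x)$, the affine function changes sign between $x$ and $(t_{j-1},x')$. Consequently,

$$
|\psi_a-p_a|\le t_{j-1}^k\,1\{x_1<t_{j-1}\}. \tag{D.3}
$$

**Lemma 6.** *W.p.a.1, the total weight $\mu$ of the tail units in $\widehat z$ is at most $n^{-c_0/2}$.*

*Proof.* Suppose that $\mu>0$. Replace each tail unit by its polynomial, and write the resulting network as $\widehat z+\mu v$. It belongs to $\mathcal C(B-\mu)$.

By (D.3), $v\in\mathcal B$. By (D.2), (D.3) and Markov's inequality, $\|v\|_n^2\lesssim\lambda n^{-\epsilon}$ w.p.a.1. Equation (B.1) and Lemmas 2(b) and 3 then give, for some $c>0$,

$$
L_n(\widehat z+\mu v)-L_n(\widehat z)\le\mu\|R\|_n\|v\|_n+\mu|W(v)|+\tfrac12\mu^2\|v\|_n^2\le\mu\lambda n^{-c}.
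$$

On the other hand, Lemmas 3 and 5 show that the left side is at least

$$
\Psi(B)-\Psi(B-\mu)-\lambda n^{-c_0}\ge\mu\lambda n^{-\epsilon'}-\lambda n^{-c_0}.
$$

Take $\epsilon'<\min(c,c_0/2)$. For large $n$, the two bounds give $\mu\le2n^{\epsilon'-c_0}\le n^{-c_0/2}$. ∎

### D.3 A contrast that the fitted network misses

It remains to rule out that the other units do the work of the tail units. We test against an oscillating ridge function, a device related to the lower bounds of Siegel and Xu (2024). Define

$$
\Lambda(f)=\int f(x)\zeta_j(x_1)\phi(x')\,dx .
$$

Since $N>k$, the functional $\Lambda$ vanishes on $\mathcal P_k$. By (D.3) and $t_{j-1}\le Ct_j$, a tail unit satisfies $|\Lambda(\psi_a)|\le Ch_jt_j^k$.

Consider any other unit, with $a=(a_1,a',a_{d+1})$. If $a^\top\bar x$ has no zero in the slab $\{x\in[0,1]^d:|x_1-t_j|\le h_j\}$, then $\psi_a$ is a polynomial there and $\Lambda(\psi_a)=0$.

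Otherwise, $a^\top\bar x$ vanishes at two points of the cube whose first coordinates differ by at least $(t_{j-1}-t_j)/2$. This forces $d\ge2$, $a'\ne0$ and $|a_1|\le C|a'|/(t_{j-1}-t_j)$. With $u=a_1a'/|a'|^2$, a change of variables gives

$$
G(t):=\int\psi_a(t,x')\phi(x')\,dx'=\int(a'^\top y+a_{d+1})_+^k\,\phi(y-tu)\,dy .
$$

Differentiating under the integral shows that $|G^{(N)}|\le C|u|^N\le C(t_{j-1}-t_j)^{-N}$ on $[0,1]$. Integrating by parts $N$ times in $\Lambda(\psi_a)=\int G\zeta_j$ yields

$$
|\Lambda(\psi_a)|\le Ch_je^{-N\epsilon j}.
$$

Sum over the units and apply Lemma 6. W.p.a.1,

$$
|\Lambda(\widehat z)|\le Ch_j\big(n^{-c_0/2}t_j^k+\bar B_ne^{-N\epsilon j}\big)=o(h_jt_j^k\sigma_j).
$$

For the first term, the last step uses (D.1) and $j\le\log n$. For the second, it uses $t_j\ge e^{-j}$, $j\ge c\log n$ and the choice of $N$. In contrast, $\Lambda(z^*)=h_jt_j^k\sigma_j\int\zeta^2$. Hence, for a small constant $c>0$, the event

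$$
\mathcal E_n=\big\{|\Lambda(R)|\ge c\,h_jt_j^k\sigma_j\big\}
$$

has probability tending to one.

### D.4 From the contrast to the estimator

Draw the $\xi_i$ independently and uniformly from $[-1,1]$. They are independent of the treated data, and hence of $R$. Given the treated data and all entries of $\xi$ except $\xi_j$, the population average $PR$ is an affine function of $\xi_j$. On $\mathcal E_n$, and for large $n$, its slope has absolute value

$$
\tfrac12f_0(t_j)\sigma_j|\Lambda(R)|\ \ge\ c\,j^{-k-2}e^{-\rho'j}e^{-(2m+3)\epsilon j}\ \ge\ n^{-\kappa-(2m+5)\epsilon}.
$$

Let $p_n(\xi)$ be the probability, for a given $\xi$, that $\mathcal E_n$ occurs and $|PR|\le n^{-\kappa-(2m+6)\epsilon}$. Integrating first over $\xi_j$ gives $\mathbb E\,p_n(\xi)\le n^{-\epsilon}$. Therefore $\sum_np_n(\xi)/n<\infty$ for almost every $\xi$.

Fix one such $\xi$. By Kronecker's lemma, the Cesàro averages of $p_n(\xi)$ tend to zero. Hence $p_n(\xi)\to0$ along a set of natural density one. Along this set, w.p.a.1,

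$$
|PR|>n^{-\kappa-(2m+6)\epsilon}.
$$

Finally, $\widehat\beta-\beta^*=PR+(P_n-P)\widehat z$. By Lemma 3 and (B.2), the last term is $O_P(n^{-1/2+o(1)})$. Condition (D.1) now gives $n^{\kappa'}|\widehat\beta-\beta^*|\to\infty$ in probability along the same set. ∎

## References

Chatterjee, S. (2014): "A new perspective on least squares under convex constraint," *Annals of Statistics*, 42.

Chen, X., H. Hong, and A. Tarozzi (2008): "Semiparametric efficiency in GMM models with auxiliary data," *Annals of Statistics*, 36.

Chen, X., Y. Liu, S. Ma, and Z. Zhang (2024): "Causal inference of general treatment effects using neural networks with a diverging number of confounders," *Journal of Econometrics*, 238. Numbering follows arXiv:2009.07055.

Dorn, J. (2025): "How much weak overlap can doubly robust t-statistics handle?" arXiv preprint.

Gu, Y., Q. Yin, T. Cai, and J. Fan (2026): "Optimally taming biases in black-box models for efficient semiparametric estimation," arXiv:2606.06368.

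Hahn, J. (1998): "On the role of the propensity score in efficient semiparametric estimation of average treatment effects," *Econometrica*, 66.

Han, F., and P. Ding (2026): "Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect," arXiv:2609.38692.

Haussler, D. (1995): "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *Journal of Combinatorial Theory, Series A*, 69.

Hirshberg, D. A., and S. Wager (2021): "Augmented minimax linear estimation," *Annals of Statistics*, 49.

Khan, S., and E. Tamer (2010): "Irregular identification, support conditions, and inverse weight estimation," *Econometrica*, 78.

Klusowski, J. M., and A. R. Barron (2018): "Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls," *IEEE Transactions on Information Theory*, 64.

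Ma, C., R. Pathak, and M. J. Wainwright (2023): "Optimally tackling covariate shift in RKHS-based nonparametric regression," *Annals of Statistics*, 51.

Mao, T., J. W. Siegel, and J. Xu (2024): "Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform," arXiv:2408.10996.

Matoušek, J. (1996): "Improved upper bounds for approximation by zonotopes," *Acta Mathematica*, 177.

Matoušek, J. (1999): *Geometric Discrepancy*, Springer.

Qiu, H., A. Luedtke, and M. Carone (2021): "Universal sieve-based strategies for efficient estimation using machine learning tools," *Bernoulli*, 27.

Shen, X. (1997): "On methods of sieves and penalization," *Annals of Statistics*, 25.

Siegel, J. W. (2023): "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285.

Siegel, J. W., and J. Xu (2024): "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Foundations of Computational Mathematics*, 24.

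van der Vaart, A., and J. A. Wellner (2011): "A local maximal inequality under uniform entropy," *Electronic Journal of Statistics*, 5.

Yan, S., Z. Chen, and F. Yao (2025): "Semiparametric M-estimation with overparameterized neural networks," arXiv:2504.19089.
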